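# Collapsing the Most Probable Parse onto the Most Probable Derivation

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic tree-grammar scores a parse by a sum over derivations, and maximizing this sum is NP-hard (Sima'an, 1996). We show that the sum can be compiled away, to any relative accuracy in log-probability, before any input is seen. For every Stochastic Tree-Substitution Grammar and every $\varepsilon>0$ there is a finite weighted grammar in which the best *single* derivation of each parse $x$ has weight between $P(x)^{1+\varepsilon}$ and $P(x)$. If $N$ bounds the size of the grammar and the expected size of its derivations, the new grammar has size $(N/\varepsilon)^{O(1/\varepsilon)}$ and is built deterministically. We prove, without complexity assumptions, that the exponent is optimal up to a constant factor. Both bounds also hold for the sentences of Stochastic Context-Free Grammars. For a fixed grammar the two cases separate: size polynomial in $1/\varepsilon$ always suffices for parses, while sentences can require exponential size.

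## 1 Motivation

Under a Stochastic Tree-Substitution Grammar (**STSG**), as used in Data Oriented Parsing (DOP), the Most Probable Derivation (**MPD**) is easy to compute. Sima'an (1996) proved that the Most Probable Parse (**MPP**) is NP-hard to compute. He proved the same for the Most Probable Sentence (**MPS**) of a word-graph under a Stochastic Context-Free Grammar (**SCFG**). His paper ends with a proposal: give each elementary-tree, off-line, the total probability of its own derivations, and afterwards compute only the MPD. He offers this as a change of model, with no guarantee relative to the original one. This leaves open whether off-line computation can make the best derivation follow the original probabilities, and at what cost.

Later work has strengthened the hardness result and supplied ways around it. Hardness extends to finite-state models (Casacuberta and de la Higuera, 2000) and to multiplicative approximation (Lyngsø and Pedersen, 2002; Conaty et al., 2017). Sampling (Bod, 1995) and prefix search (de la Higuera and Oncina, 2013) are efficient when the best answer is sufficiently probable. Chappelier and Rajman (2001) obtain an exact collapse for restricted STSGs. Determinization (May and Knight, 2006) is exact but can be exponential. Variational methods (Matsuzaki et al., 2005; Suresh et al., 2019) minimize an average divergence from a simpler model. We know of no earlier polynomial-size replacement for a general grammar that has a two-sided guarantee on every parse.

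Here we show that Sima'an's proposal gives such a replacement after two changes. We add every fragment that has at most one open node and whose probability reaches a threshold, and we do not normalize. The result is one grammar that serves all sentences and word-graphs of all lengths. We also show that no weighted context-free grammar, however chosen, does essentially better.

Selecting phrases by a probability threshold goes back to Tunstall (1967). Cutting derivations into pieces with one hole is familiar from depth reduction (Valiant et al., 1983). Our lower bounds use fingerprinting (Freivalds, 1977) and an interchange argument in the manner of Ogden et al. (1985).

Section 2 defines the problem. Section 3 gives the construction and the lower bounds. Section 4 discusses what they say about the source of complexity.

## 2 Preliminaries

### 2.1 Stochastic grammars

A **weighted grammar** is a context-free grammar with start symbol $S$ and a positive weight on each production. No right-hand side is empty or a single non-terminal. The size $|G|$ is the total number of symbols in the productions. A terminal string derived from $S$ is an **output**. The weight of a derivation tree is the product of the weights of its productions.

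A grammar is **stochastic** if its weights, written $PT$, are rational and sum to at most 1 for each non-terminal. In a random derivation, missing mass is treated as a production to a failure terminal. We write $L$ for the largest expected number of productions in a random derivation from any one non-terminal. It may be infinite.

We consider two kinds of stochastic grammar.

- In a **tree-grammar**, each right-hand side is a tree in bracket notation whose leaves are words or non-terminals. Labelled brackets and words are terminals, so the outputs are parses. An **STSG** is a tree-grammar in which every tree for $A$ has root label $A$.
- In a **binary SCFG**, each right-hand side has at most two non-terminals. The outputs are sentences.

The sentences of an STSG, or of any SCFG without empty productions, fall under the second kind. One erases brackets, removes unit productions by solving a linear system, and splits long productions. This changes $|G|+L$ polynomially.

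Our running example is the STSG $G_F$ with four elementary-trees:

$$[_S\,a\,S]:\tfrac14,\qquad [_S\,a\,[_S\,a\,S]]:\tfrac1{16},\qquad [_S\,b\,S]:\tfrac14,\qquad [_S\,c]:\tfrac7{16}.$$

The only parse of $a^nc$ has $F_{n+1}$ derivations, where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers. Each has probability $\frac7{16}4^{-n}$. So the MPD underestimates the parse by an exponential factor.

### 2.2 The collapse problem

Let $G$ be stochastic and let $H$ be a weighted grammar. For a terminal string $x$, let $P(x)$ be the *sum* of the weights of its derivations in $G$. Let $V(x)$ be the *largest* weight of its derivations in $H$. Each is 0 if there is no derivation.

**Collapse** $H$ is an $\varepsilon$-collapse of $G$ if, for all $x$,
$$P(x)^{1+\varepsilon}\le V(x)\le P(x). \tag{1}$$

**Faithfulness** $H$ is $\varepsilon$-faithful to $G$ if $V(y)\ge V(x)$ implies $P(y)\ge P(x)^{1+\varepsilon}$, for all $x,y$.

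Every $\varepsilon$-collapse is $\varepsilon$-faithful. Faithfulness is what disambiguation needs. Take any set of candidates, such as the parses of a sentence or of a word-graph, and let $p$ be the highest probability among them. Then the MPD of $H$ yields a candidate of probability at least $p^{1+\varepsilon}$. Our constructions give collapses, and our size lower bounds apply to all faithful grammars.

### 2.3 Forms

A **form** $f=(A\Rightarrow\gamma)$ consists of a non-terminal and a string of terminals and non-terminals. Its length is $|\gamma|$. Its probability $P(f)$ is the total weight in $G$ of the derivation trees with root $A$ and frontier $\gamma$. The **trivial** form $A\Rightarrow A$ has probability 1. A non-trivial form of an STSG is a fragment that could serve as an elementary-tree.

A form is **closed** if $\gamma$ has no non-terminal. It is **open** if $\gamma$ has exactly one, called the hole. The **pattern** of a form is obtained by replacing every terminal with a blank.

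**Lemma 1.**

(a) *If $g$ is obtained by substituting forms $f_1,\ldots,f_m$ into one another, then $P(g)\ge\prod_iP(f_i)$.*

(b) *Distinct derivation trees with the same closed or open pattern cannot be initial parts of one derivation. Hence the forms with that pattern have total probability at most 1.*

*Proof.* (a) There are no empty or unit productions, so a non-terminal node of a derivation tree is determined by the interval of the frontier that it spans. Gluing derivation trees of the $f_i$ gives a derivation tree of $g$. The spans of the gluing points depend only on the forms and their arrangement. The gluing is therefore injective.

(b) This is clear for closed patterns. An initial part with one hole consists of everything not strictly below that hole, so distinct initial parts have distinct holes. If one hole lies below the other, the lower hole gives a longer frontier. Otherwise one lies to the left of the other and is preceded by fewer terminals. In both cases the patterns differ. Finally, the weight of a derivation tree is the probability that a random derivation begins with it. ∎

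## 3 Complexity of collapsing the MPP and the MPS

### 3.1 A collapse of polynomial size

**Theorem 1.** *Let $G$ be a stochastic tree-grammar or a binary SCFG, and let $0<\varepsilon\le1$.*

(a) *If $L$ is finite and $N=|G|+\lceil L\rceil$, then $G$ has an $\varepsilon$-collapse of size $(N/\varepsilon)^{O(1/\varepsilon)}$.*

(b) *For arbitrary $L$ and any $n$, put $N=|G|+n$. Then a grammar of size $(N/\varepsilon)^{O(1/\varepsilon)}$ satisfies (1) on all strings of length at most $n$.*

*The new grammar has the non-terminals of $G$, and is a tree-substitution grammar if $G$ is. It is computed deterministically in time $(N/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the bit length of the probabilities.*

**Construction:** We use a threshold $\theta$ and a length $s$, both derived below. A closed or open form is **heavy** if $P(f)\ge\theta$. The grammar $H$ is built as follows.

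1. Take the productions of $G$.
2. Add every non-trivial heavy form of length at most $s$ as a production.
3. Give each production $f$ the weight $P(f)$.

In $G_F$, for instance, the fragment with frontier $a^jS$ is added with weight $F_{j+1}4^{-j}$, for all $j$ up to some bound.

**The construction preserves log-probabilities:** Lemma 1(a) gives $V(x)\le P(x)$ for every $x$. The next lemma gives the other half of (1).

**Lemma 2.** *Put $K=4|G|^2(s+1)^4$, and suppose that*
$$\theta\le(2K)^{-4/\varepsilon}. \tag{2}$$
*If $|x|\le s$, or if all heavy forms have length at most $s$, then $V(x)\ge P(x)^{1+\varepsilon}$.*

*Proof.* Under either hypothesis, every non-trivial heavy form occurring in a derivation of $x$ is a production of $H$. If $P(x)\ge\theta$, this applies to $S\Rightarrow x$ and we are done. So assume $0<P(x)<\theta$.

*Cutting a derivation.* Fix a derivation tree of $x$ in $G$, and consider its non-terminal nodes. Let $f_u$ be the closed form derived at $u$. For $v$ at or below $u$, let $f_{uv}$ be the open form with root $u$ and hole $v$. Call $u$ **light** if $P(f_u)<\theta$. The root is light.

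We cut the tree into **blocks**, starting at the root. To form the block that starts at a light node $u$, put $v=u$. While $v$ has exactly one light child $v'$ and $f_{uv'}$ is heavy, replace $v$ by $v'$. When the walk stops, the block consists of

- the heavy, possibly trivial, form $f_{uv}$;
- the production applied at $v$;
- the heavy forms $f_c$ of the children $c$ of $v$ that are not light.

Each light child of $v$ starts a child block.

The **skeleton** $\sigma$ of the derivation is the ordered tree of its blocks. It records their forms and productions and where they attach, but not how the forms were derived. The weight of a block is $PT$ of its production times the probabilities of its forms. Let $w(\sigma)$ be the product of the block weights.

Every derivation with skeleton $\sigma$ is glued from the productions in $\sigma$ and derivation trees of the forms in $\sigma$. These derivations thus have total probability at most $w(\sigma)$. Moreover $\sigma$, without its trivial forms, is a derivation of $x$ in $H$ of weight at least $w(\sigma)$. So, over the skeletons of $x$,
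$$P(x)\le\sum_\sigma w(\sigma),\qquad w(\sigma)\le V(x). \tag{3}$$

*Large skeletons have small weight.* Every block has weight at most 1, by Lemma 1(b). If a block has no child block, its parts compose to $f_u$, and $u$ is light. If it has exactly one child block, starting at $v'$, its parts compose to $f_{uv'}$. This form is not heavy, because the walk stopped. In both cases Lemma 1(a) shows that the block has weight less than $\theta$. In a rooted tree, more than half of the nodes have at most one child. A skeleton with $m$ blocks therefore satisfies
$$w(\sigma)\le\theta^{m/2}. \tag{4}$$

*Small skeletons are few.* We claim that $x$ has at most $K^m$ skeletons with $m$ blocks. There are at most $4^m$ ordered trees with $m$ nodes. For each block, specify

- its production, and its place in the production of its parent (at most $|G|^2$ choices);
- the numbers of terminals to the left and to the right of the hole of its open form (at most $(s+1)^2$ choices);
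- for a binary SCFG, the lengths of its closed forms (at most $(s+1)^2$ choices).

These data determine all non-terminals of the skeleton. Its terminals are recovered by traversing it from left to right while reading $x$. For a tree-grammar the length of a closed form need not be specified, since the form ends at the bracket that matches its first one. This proves the claim. Note that the bound does not involve $|x|$.

*Summing.* Let $\alpha=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. By (2), $K\theta^{\alpha/2}\le\frac12$. By (3), (4) and the claim,
$$P(x)\le V(x)^{1-\alpha}\sum_\sigma w(\sigma)^\alpha\le V(x)^{1-\alpha}\sum_{m\ge1}\bigl(K\theta^{\alpha/2}\bigr)^m\le V(x)^{1/(1+\varepsilon)}. \qquad ∎$$

**Deriving the threshold:** For part (b), take $s=n$ and let $\theta$ be the largest power of $\frac12$ that satisfies (2). For part (a) we must show that heavy forms are short.

Let $T_A$ be the number of productions in a random derivation from $A$. Put $m_A=\mathbb E\,T_A\le L$ and $\lambda=(|G|L)^{-2}$. We claim that $\mathbb E\,e^{\lambda T_A}\le e^{2\lambda m_A}$.

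By monotone convergence it suffices to prove this for derivations truncated at a finite depth, by induction on the depth. Depth 0 is trivial. Let $Z$ be the sum of $m_B$ over the non-terminal occurrences $B$ on the right of the first production. Then $0\le Z\le|G|L$ and $\mathbb EZ=m_A-1$. Hoeffding's lemma (1963) states that $\mathbb E\,e^{tZ}\le\exp(t\,\mathbb EZ+t^2R^2/8)$ if $Z$ lies in an interval of length $R$. The expectation at the next depth is therefore at most
$$e^\lambda\,\mathbb E\,e^{2\lambda Z}\le\exp\bigl(\lambda+2\lambda(m_A-1)+\lambda/2\bigr)\le e^{2\lambda m_A}.$$
This proves the claim, and Markov's inequality gives $\Pr[T_A\ge t]\le e^{2-\lambda t}$.

Deriving a form of length $\ell$ takes at least $(\ell-1)/|G|$ productions. By Lemma 1(b), a closed or open form of that length has probability at most $\exp(2-\lambda(\ell-1)/|G|)$. So if $\theta=2^{-b}$, all heavy forms have length at most $s=N^5(b+3)$.

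With this $s$ we have $\log K=O(\log N+\log b)$. Hence (2) holds for $b=\lceil C\varepsilon^{-1}\log(N/\varepsilon)\rceil$, where $C$ is a large absolute constant.

**Polynomiality of the construction:** There are at most $K$ closed or open patterns of length at most $s$. By Lemma 1(b), each has at most $1/\theta$ heavy forms. This gives the size bound.

To list the heavy forms of a pattern, fill its blanks from left to right. Keep a partial filling only if its completions have total probability at least $\theta$. No heavy form is lost, and at most $1/\theta$ fillings survive each stage. The inside algorithm computes each total in polynomial time, with a blank matching every terminal. It also computes the weights in step 3. A derivation tree with frontier length $\ell$ has at most $2\ell$ productions, so exact rational arithmetic has polynomial cost. This completes the proof of Theorem 1. ∎

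The DOP model that uses *all* fragments of a binarized treebank is covered too. Goodman (1996) represents its parse probabilities by a tree-grammar whose size is linear in that of the treebank. For fixed $\varepsilon$, part (b) is thus polynomial in the treebank size and $n$, although the model has exponentially many elementary-trees.

### 3.2 Optimality of the exponent

A competing grammar may use new non-terminals and arbitrary real weights. The following lemma limits all such grammars.

**Lemma 3.** *Let $k\ge2$ and let $\Sigma$ be a set of words. Suppose that for every $x\in\Sigma^k$ the grammar $G$ has an output $o_x$ whose words spell $xx$, and that all $o_x$ have the same probability $p>0$. Let $H$ be $\varepsilon$-faithful to $G$.*

*Then $\Sigma^k$ splits into at most $2k^2|H|$ classes. Each class has a set $I\subseteq\{1,\ldots,k\}$ with $|I|>k/2$ and the following property. For any $x,x'$ in the class, some output of probability at least $p^{1+\varepsilon}$ spells $yy'$, where $y,y'\in\Sigma^k$ differ exactly at those positions of $I$ at which $x$ and $x'$ differ.*

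*Proof.* Split the productions of $H$ so that right-hand sides have at most two symbols. This preserves $V$ and needs at most $|H|$ non-terminals. Faithfulness, applied to $o_x$ and the empty string, gives $V(o_x)>0$.

In a best derivation of $o_x$, descend from the root, always into a child with the most words, until at most $k$ words are covered. More than $k/2$ words are then covered, so the node reached is a non-terminal. Classify $x$ by this non-terminal and by the interval of word positions that it covers. These positions are distinct modulo $k$. Let $I$ be the set of their residues.

For $x,x'$ in one class, exchange the two subderivations. This gives outputs $z,z'$ of $H$ with $V(z)V(z')\ge V(o_x)V(o_{x'})$. Hence $V(z)\ge V(o_x)$ or $V(z')\ge V(o_{x'})$. By faithfulness, one of $z,z'$ has probability at least $p^{1+\varepsilon}$. In both of them, word positions $i$ and $k+i$ come from different derivations exactly when $i\in I$. ∎

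**Theorem 2.** *For every $0<\varepsilon\le1/16$ there are STSGs, with $N=|G|+\lceil L\rceil$ arbitrarily large, for which every $\varepsilon$-faithful grammar has size $(N/\varepsilon)^{\Omega(1/\varepsilon)}$. The same holds for the sentences of right-linear SCFGs.*

**Construction:** Let $k=\lfloor1/(4\varepsilon)\rfloor\ge4$, let $q\ge k^2$ be prime, and let $\Sigma=\mathbb F_q$. For $x\in\Sigma^k$ put $\phi_x(z)=\sum_ix_iz^{k-i}$. Consider the following process.

1. Choose a hidden $z\in\mathbb F_q$ uniformly.
2. Emit $x_1,\ldots,x_k,y_1,\ldots,y_{k-1}$ uniformly and independently.
3. Emit the unique $y_k$ for which $\phi_y(z)=\phi_x(z)$.

Between emissions the process remembers only $z$ and a partial sum. It is thus a right-linear SCFG with $q^2$ states at each position, and
$$P(xy)=q^{-2k}\,\bigl|\{z:\phi_x(z)=\phi_y(z)\}\bigr|.$$

In an STSG all labels are visible, so we hide the state in the *place* of substitution. List the states as $s_1,\ldots,s_M$. Let chain $i$ be a unary chain of nodes labelled $(i,s_1),\ldots,(i,s_M)$. In the parse of $w_1\cdots w_{2k}$, the root $S$ has as children $w_1$ and chain 1. The last node of chain $i$ has as children $w_{i+1}$ and, if $i+1<2k$, chain $i+1$.

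For each transition from $s$ to $s'$ at position $i$, take the piece of parse from $(i-1,s)$ down to the open node $(i,s')$. It contains just the emitted word. Make it an elementary-tree with the probability of the transition. The first pieces start at $S$, and the last pieces have no open node.

Derivations now correspond to runs of the process, and each sentence has one parse. For both grammars $L=2k$ and $N=O(kq^5)$.

**Deriving the bound:** Lemma 3 applies with $p=q^{1-2k}$. Since $\varepsilon(2k-1)<\frac12$,
$$p^{1+\varepsilon}>q^{1/2-2k}\ge k\,q^{-2k}.$$
If $y\ne y'$, then $\phi_y-\phi_{y'}$ has fewer than $k$ roots, so $P(yy')<k\,q^{-2k}$. The members of a class must therefore agree on $I$, and a class has at most $q^{k/2}$ members. Hence $|H|\ge q^{k/2}/(2k^2)$. As $k^2\le q$ and $N/\varepsilon\le q^{O(1)}$, the theorem follows. ∎

In particular, reweighting only the existing elementary-trees cannot suffice in general.

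### 3.3 Grammars that have a finite collapse

We now drop the assumption that $L$ is finite. Say that $G$ **decays** if $P(x)\le C\rho^{|x|}$ for all $x$, for some constants $C$ and $\rho<1$.

**Theorem 3.** *The following are equivalent: $G$ has an $\varepsilon$-collapse for some $\varepsilon>0$; $G$ has one for every $\varepsilon>0$; $G$ decays. Every stochastic tree-grammar decays.*

*Proof.* Delete all non-terminals that occur in no derivation of an output.

Suppose $G$ decays. Every closed or open form $f$ can be completed to an output $x$ by fixed forms above its root and below its hole. Then $|x|\ge|f|$, and Lemma 1(a) gives $P(x)\ge cP(f)$ for a constant $c>0$. Heavy forms thus have length $O(\log(1/\theta))$. So (2) holds for small $\theta$, and Lemma 2 gives a collapse.

Conversely, let $H$ be an $\varepsilon$-collapse. By the usual pumping argument there is an $h$ such that every derivation in $H$ of an output longer than $h$ contains a removable part $A\Rightarrow uAv$ with $1\le|uv|\le h$. Such a part has weight less than 1. Otherwise, repeating it would give infinitely many strings with $V$, and hence $P$, bounded away from 0. There are finitely many such parts, so their weights are at most some $\gamma<1$. Removing them one by one gives $V(x)\le\gamma^{|x|/h-1}$. By (1), $G$ decays.

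Finally, let $G$ be a tree-grammar. Choose $h$ and $0<c<1$ such that every non-terminal has a *short* complete derivation: one with at most $h$ productions, length at most $h$, and probability at least $c$. Fix a parse $x$ and generate a random derivation in rounds. As long as the current tree agrees with $x$, each of its non-terminals stands at a definite subtree of $x$. In each round, choose a non-terminal whose subtree is longer than $h$, and make up to $h$ left-most steps below it. With probability at least $c$ these steps follow the short derivation, and agreement with $x$ is lost.

After $j$ rounds the current tree has length at most $1+jh|G|$. A suitable non-terminal therefore exists as long as $h(1+jh|G|)<|x|$. To produce $x$, the process must survive at least $(|x|/h-1)/(h|G|)$ rounds, each with conditional probability at most $1-c$. So $G$ decays. ∎

Not every SCFG decays. If $S\to SS$ and $S\to a$ both have probability $\frac12$, then $P(a^n)=\Theta(n^{-3/2})$.

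### 3.4 MPP and MPS under a fixed grammar

We now fix $G$ and let $\varepsilon$ tend to 0.

**Theorem 4.**

(a) *Every fixed stochastic tree-grammar has $\varepsilon$-collapses of size polynomial in $1/\varepsilon$.*

(b) *There is a fixed binary SCFG with finite $L$ for which every $\varepsilon$-faithful grammar has size $2^{\Omega(1/\varepsilon)}$.*

(c) *No weighted grammar is $0$-faithful to the STSG $G_F$.*

**Proof of (a):** The new non-terminals are rounded vectors of inside probabilities. A related rounding is used for Bayesian networks by de Campos (2011).

Give each inner node of each right-hand side its own non-terminal, with one production of probability 1. Each production now creates a single bracketed node. Let $d$ be the number of non-terminals, $r\ge1$ a bound on their number in a right-hand side, and $p_0$ the least production probability.

For a tree $t$, let $\beta(t)\in[0,1]^d$ have entries $P(A\Rightarrow t)$. Write $t=\tau(t_1,\ldots,t_j)$, where $\tau$ records the root label, the words among its children, and the places of the subtrees. Then
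$$\beta(t)=\mu_\tau(\beta(t_1),\ldots,\beta(t_j)).$$
The map $\mu_\tau$ is multilinear with non-negative coefficients, and it sends vectors in $[0,1]^d$ into $[0,1]^d$.

Fix an integer $b\ge2$ and put $\rho=1-1/b$. Choose $J=O(b^2)$ with $\rho^J\le(\rho p_0)^{rb}$. The non-terminals of $H$ are the vectors with entries in $\{0,1,\rho,\ldots,\rho^J\}$. They include the unit vectors $e_A$, and $e_S$ is the start symbol. For each $\tau$ and $v_1,\ldots,v_j$, let $u=\mu_\tau(v_1,\ldots,v_j)$ and include

1. a *carrying* production $\lfloor u\rfloor\to\tau(v_1,\ldots,v_j)$ of weight 1, where $\lfloor u\rfloor$ rounds each entry down to an allowed value;
2. a *committing* production $e_A\to\tau(v_1,\ldots,v_j)$ of weight $u_A$, for each $A$ with $u_A>0$.

The size of $H$ is $O(b^{2dr})$. By induction, if $v$ derives $t$ with weight $w$, then $wv\le\beta(t)$ entrywise. Hence $V\le P$.

Now let $t$ have $n$ bracketed nodes. Working upwards, mark a node and detach its remaining subtree whenever that subtree has at least $b$ bracketed nodes. Mark the root as well. Each resulting piece has at most $rb$ bracketed nodes, and at most $n/b$ nodes other than the root are marked.

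Assign non-terminals of $G$ to the marked nodes, with $S$ at the root. For some assignment, the derivations of $t$ that agree with it have total probability at least $d^{-n/b}P(t)$. In $H$, commit to this assignment at the marked nodes and carry elsewhere. Without rounding, the weight would be exactly that total.

Within a piece, an exact non-zero entry computed from $i$ nodes is at least $p_0^i$. By induction, its computed value is at least $\rho^i$ times the exact value. Indeed, it never falls below $(\rho p_0)^{rb}\ge\rho^J$, so each rounding loses at most a factor $\rho$. Since $\rho^b\ge\frac14$,
$$V(t)\ge\rho^nd^{-n/b}P(t)\ge(4d)^{-n/b}P(t).$$

If some parse has probability 1, the claim is trivial. Otherwise Theorem 3 gives an $\ell$ with $P(t)\le2^{-n/\ell}$ for all $t$. Any $b\ge\ell\log_2(4d)/\varepsilon$ then gives (1). ∎

**Proof of (b):** For all $a,b,c\in\{0,1\}$, take the productions
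$$S\to A_cA_c:\tfrac12,\qquad A_c\to c:\tfrac12,\qquad A_c\to aA_cb:\tfrac18.$$
Here $L=5$. Let $x,y\in\{0,1\}^k$. If the first $A_c$ covers $2i-1$ words of $xy$, its middle word is $x_i$, and the middle word of the second $A_c$ is $y_i$. Hence
$$P(xy)=8^{-k}\,\bigl|\{i:x_i=y_i\}\bigr|.$$

For small $\varepsilon$, apply Lemma 3 with $k=\lfloor1/(20\varepsilon)\rfloor$ and $p=k8^{-k}$. If two members of a class differ at $h$ positions of $I$, then
$$1-h/k\ge p^\varepsilon\ge8^{-1/20}>7/8.$$
So $h<k/8<|I|/4$. By Hoeffding's inequality, the fraction of all strings that are this close on $I$ to a given one is at most $e^{-|I|/8}\le e^{-k/16}$. Therefore $2k^2|H|\ge e^{k/16}$. ∎

**Proof of (c):** In $G_F$, the parse of $a^{n_1}b\cdots a^{n_j}bc$ has probability $\frac7{16}4^{-n}\prod_iF_{n_i+1}$, where $n$ words precede $c$. Let the numbers $n_i+1$ run through a subset of the first $m$ odd primes. Pad with further $b$'s to a common length $n=O(m^3)$. Fibonacci numbers with distinct odd prime indices are coprime and exceed 1. We thus obtain $2^m$ parses with distinct probabilities.

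A $0$-faithful $H$ must give these parses distinct values of $V$. But their derivations in $H$ have $O(n)$ productions, and the weight of a derivation depends only on how often each production is used. So $V$ takes only $n^{O(|H|)}$ values on them. For large $m$ this is a contradiction. ∎

### 3.5 Tree-adjoining grammars

Theorem 1 extends to multiple context-free grammars of fixed fan-out $\varphi$ (Seki et al., 1991), with constants depending on $\varphi$. Here a non-terminal derives a tuple of at most $\varphi$ non-empty strings. A production concatenates terminals and the components of its non-terminals, using each component once. We require that each production has two non-terminals, or has fewer and contributes a terminal.

A form is now a tuple with a placeholder for each component of an unexpanded non-terminal. There are $(|G|s)^{O(1)}$ closed or open patterns of length at most $s$. Three points of the proof change.

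1. In Lemma 1(a), a node is determined by the *set* of positions that it covers.
2. In Lemma 1(b), nested holes give different numbers of terminals. Holes that are not nested give different numbers of terminals before the first placeholder.
3. In Lemma 2, specify the patterns of the at most three forms in each block. These determine the position in $x$ of every terminal, so again $K=(|G|s)^{O(1)}$.

The bound on lengths and the enumeration go through as before, since the inside algorithm is polynomial for fixed $\varphi$.

The bracketed parses of a stochastic tree-adjoining grammar are generated by such a grammar with $\varphi=2$. Give each inner node of an elementary-tree a non-terminal for the pair of strings wrapped around its children. If nothing is adjoined, this pair is the node's own brackets. A foot likewise contributes its own brackets. Then combine these parts with the children two at a time, choosing the elementary-tree in its topmost production. Theorem 1 thus applies, and the collapse is again a grammar of fan-out 2.

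## 4 Conclusion and discussion

The MPP of every STSG can be collapsed onto the MPD to any fixed relative accuracy in log-probability. The worst-case size of the collapse is $(N/\varepsilon)^{\Theta(1/\varepsilon)}$ when $N$ is large compared with $1/\varepsilon$. An exact collapse is impossible already for a grammar with four elementary-trees. After the off-line step, an ordinary Viterbi parser does all the work.

The guarantee also survives the scores of a speech recognizer. Suppose a word-graph gives each candidate a score $a(x)\in[0,1]$, and $y$ maximizes $aV$. Then for every $x$,
$$a(y)P(y)\ge a(x)V(x)\ge\bigl(a(x)P(x)\bigr)^{1+\varepsilon}.$$

Sima'an (1996) located the source of complexity in the summation over derivations. Lemma 2 shows how much of that summation can be done in advance. Inside a heavy fragment it is done exactly. Each block then costs about $\log K$ bits, while the blocks account on average for at least $\frac12\log(1/\theta)$ bits each. Lowering the threshold makes the first quantity an arbitrarily small part of the second. Because fragments are selected by probability and not by depth, their number stays polynomial.

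Theorem 4 qualifies the view that the syntactic model plays no part in the difficulty. All derivations of a parse share one tree, so a vector of bounded dimension summarizes them at each node. The derivations of a sentence may bracket it in incompatible ways. NP-hardness does not distinguish the two situations, but the cost of accuracy is polynomial in the first and can be exponential in the second.

Two limitations remain. The guarantee concerns log-probability, so the selected parse may be less probable than the MPP, of probability $p$, by a factor $p^{\varepsilon}$. Also, the threshold in (2) is a worst-case value, far too small for practical use. Whether moderate thresholds already work on treebank grammars is an empirical question. On the theoretical side, the worst-case size for a fixed decaying SCFG is left between $2^{\Omega(1/\varepsilon)}$ and $(1/\varepsilon)^{O(1/\varepsilon)}$.
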